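\documentclass[a4paper,journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\begin{document}
\title{Decimation without Filtering for Sigma-Delta Quantization of Bandlimited Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-bit Sigma-Delta ($\sd$) quantizer emits $\lambda$ bits per Nyquist interval, and decimation compresses them by integrating and then down-sampling. We show that one may instead delete all but $O(\log\lambda)$ of them and decode nonlinearly. For every stable scheme of order $r\ge2$, the bits on an explicit periodic set determine exactly the output of the decimator with $r-1$ integrators, and hence the input to within $O(\lambda^{1-r})$. A bound on the state alone allows no better power. For stable schemes with a continuous monotone rule, the full accuracy $O(\lambda^{-r})$ survives if the input stays away from a closed set of rational levels or is nowhere nearly constant. For the greedy first-order scheme, with inputs ranging in $[a_0,a_1]\subset(0,1)$, the bits may even be kept at random, and there is a sharp threshold at $\log_2\lambda/h(\frac{1+a_1}{2})$ bits per Nyquist interval, where $h$ is the binary entropy. Above it, the error at any given time is $O(1/\lambda)$ with high probability. Below it, no decoder attains any negative power of $\lambda$ on the whole class.
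\end{abstract}

\section{Introduction}

An oversampled analog-to-digital converter works in two stages. A $\sd$ quantizer \cite{IY,DD} first turns a bandlimited function into $\lambda$ bits per Nyquist interval, with $\lambda$ large. A scheme of order $r$ allows reconstruction with error $O(\lambda^{-r})$, an accuracy that is worth only about $r\log_2\lambda$ bits. The second stage, decimation, removes the excess by passing the stream through a digital low-pass filter and then down-sampling it \cite{Candy}. Daubechies and Saab \cite{DS} proved that this works for every stable scheme, and that the resulting error is exponentially small in the bit-rate.

The filter appears indispensable. A $\sd$ quantizer makes an error of order one in each sample, and its accuracy comes from cancellation among consecutive errors. Dropping bits before filtering destroys the cancellation and folds the shaped noise back into the signal band. Accordingly, a decimator reads every bit.

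In this paper we prove that, as far as information is concerned, the filter is not needed. The raw stream already contains, as a subsequence, a code whose error is exponentially small in its length. We exhibit such a subsequence for every stable scheme of order at least two, at the price of one order of accuracy. We then recover the lost order for monotone quantization rules, on inputs that do not idle at certain rational levels. Finally, for the greedy first-order scheme with inputs bounded away from $0$ and from full scale, we show that a \emph{random} subsequence will do, and we find the number of bits that it needs to leading order. When the input range is small, this number is close to the Kolmogorov entropy. An unmodified $\sd$ stream is thus an efficient code for a channel that erases almost all of it.

\subsection{Preliminaries}
Logarithms are to base $2$, $\sinc t:=\sin(\pi t)/(\pi t)$, and $h(x):=-x\log x-(1-x)\log(1-x)$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_J$ for the supremum over $J$. Let $\B$ be the space of bounded real functions on $\R$ with spectrum in $[-\pi,\pi]$, and let $\B(I)$ consist of those with values in $I$. Finite energy is not assumed. We use freely Bernstein's inequality $\|f'\|\le\pi\|f\|$, and we abbreviate $f_n:=f(n/\lambda)$.

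For a sequence $v$ and an integer $p\ge1$, set
\[
(\Delta_pv)_n:=v_n-v_{n-p},\qquad \Delta:=\Delta_1,\qquad (S_pv)_n:=\frac1p\sum_{m=0}^{p-1}v_{n-m}.
\]
Then $pS_p\Delta=\Delta_p$. These operators also act on functions, with a delay of $1/\lambda$ per index.

\subsection{$\sd$ quantization and prior work}
We call $q\in\{\pm1\}^{\Z}$ an \emph{$(r,U)$-stream} for $f\in\B([-1,1])$ if there is a state sequence $u$ with
\begin{equation}\label{eq:state}
(\Delta^ru)_n=f_n-q_n,\qquad \|u\|\le U .
\end{equation}
Every stable one-bit scheme of order $r$ produces such streams, including those of \cite{DD,G03,DGK}. The \emph{greedy first-order scheme} is
\begin{equation}\label{eq:greedy}
q_n=\sign(u_{n-1}+f_n),\qquad u_n=u_{n-1}+f_n-q_n\in[-1,1),
\end{equation}
with $\sign0=1$. Its stream is determined for all $n\in\Z$ by $f$ and $u_0$.

The decimator with $s$ integrators and ratio $N$ outputs $(S_N^sq)_{iN}$, $i\in\Z$. Put $\lambda':=\lambda/N>1$. It is shown in \cite{DS} that for $s=r$ this output costs about $\lambda'r\log N$ bits per Nyquist interval and yields $f$ to within $O(N^{-r})$. No code of accuracy $\mathcal D$ can use fewer than $(1-o(1))\log(1/\mathcal D)$ bits per Nyquist interval \cite{KT}. Lin \cite{Lin1,Lin2} carried decimation over to finite frames. Iwen and Saab \cite{IS} obtained exponential accuracy for frames by randomly sampling or projecting the \emph{integrated} stream; see \cite{SWY} for compressed sensing. All of these encoders sum the bits before discarding anything.

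Several ideas used below come from elsewhere. Boufounos \cite{Bou} showed that a periodic one-bit quantizer, applied to dithered Gaussian measurements of a vector, is exponentially accurate. Modulo converters are decoded by predicting and then unwrapping \cite{OTHSW,BKR}. Reading a phase at geometrically growing lags goes back at least to Kitaev \cite{Kit}. In these works the measurements are designed for the purpose, whereas here the converter is given. The reduction of $\sd$ dynamics to a torus, and the use of exponential sums, appear in \cite{G04,GT}, and consistent decoding in \cite{TV}. We are not aware of an earlier proof that a sparse subset of a $\sd$ stream determines a bandlimited input with exponential accuracy.

\section{Main results}

Our first encoder keeps short bursts of bits at dyadic distances from the decimation instants. For an integer $N\ge2$, let $p_j:=\min(2^j,N)$ for $0\le j\le\lceil\log N\rceil$. Given $s\ge1$, call the integers
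\[
iN-\ell p_j,\qquad i\in\Z,\quad 0\le \ell\le s,\quad 0\le j\le\lceil\log N\rceil,
\]
\emph{marks}, and let $\Omega(N,s,k)$ be the set of integers within distance $k$ of a mark. This set has period $N$, and the number of bits that it keeps per Nyquist interval is
\begin{equation}\label{eq:rate}
\Rt\le\lambda'(2k+1)(s+1)(\log N+2).
\end{equation}
For bounded $\lambda'$ this is $O(\log\lambda)$.

\begin{theorem}\label{thm:all}
Let $r\ge2$.
\begin{enumerate}
\item[(i)] For all $U>0$ and $\lambda_0>1$ there is an integer $k$ with the following property. If $\lambda\ge k$, $2\le N\le\lambda/\lambda_0$, and $q$ is an $(r,U)$-stream for $f$, then the bits of $q$ on $\Omega(N,r-1,k)$ determine every value $(S_N^{r-1}q)_{iN}$ exactly. They also determine a function $\tilde f$ with
\[
\|f-\tilde f\|\le N^{1-r}\le C\,2^{-c\Rt/\lambda'},
\]
where $C,c>0$ depend only on $r,U,\lambda_0$.
\item[(ii)] There is a constant $U_r$ with the following property. Suppose that $\Omega\subset\Z$ has at most $R$ points in every interval of length $\lambda$, where $R$ is an integer and $2^r(R+2)\le\lambda$. Then the zero function and some $f$ with $\|f\|\ge2^{-r}\lambda^{1-r}/(R+2)$ have $(r,U_r)$-streams that agree on $\Omega$.
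\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cost}
The decoder in (i) is explicit and does not use the quantization rule. It performs $\lceil\log N\rceil+1$ rounds of low-rate filtering and rounding. For bounded $\lambda'$, each decimator output costs $O(\log^3\lambda)$ arithmetic operations once the filter coefficients are known.
\end{remark}

Part (ii) shows that the last order cannot be recovered from \eqref{eq:state} alone. It can be recovered from the rule. Call $\mu:[-1,1]\times\R^r\to\R$ a \emph{monotone rule} if it is continuous and $c\mapsto\mu(x,v+c\one)$ is strictly increasing for all $x,v$, where $\one=(1,\dots,1)$. A stream with state $u$ \emph{obeys $\mu$ with tolerance $\eps$} if
\[
q_n\,\mu(f_n,u_{n-1},\dots,u_{n-r})\ge-\eps\qquad\text{for all }n.
\]
This allows the comparator to err arbitrarily when its input has size at most $\eps$. The rule in \eqref{eq:greedy} is monotone. So is that of the usual single-loop modulator with noise transfer function $(1-z)^r/D(z)$, where $z$ is the unit delay and $D$ is a real polynomial of degree at most $r$ with $D(0)=1$ and no zeros in the closed unit disc. Indeed, its comparator input is $f+(D(z)-\Delta^r)u$, and $D(1)>0$.\footnote{Stable examples exist in every order. If the coefficients of $A(z)$ are absolutely summable and $A(1)=0$, then $A(z)\frac{1-z}{1-\theta z}\to A(z)$ in $\ell^1$ as $\theta\uparrow1$. Starting from $1-z$, one obtains noise transfer functions of $\ell^1$ norm at most $2+\eps$. The standard $\ell^1$ criterion (see \cite{G03}) then gives stability for $\|f\|\le1-\eps$.}

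\begin{theorem}\label{thm:full}
Fix $r\ge1$, $U>0$, $\lambda_0>1$ and a monotone rule $\mu$. There is a closed set $E$ consisting of rational numbers, and for each $\sigma>0$ there are $k$ and $c>0$, such that the following hold. Let $\lambda\ge k$ and $2\le N\le\lambda/\lambda_0$, and let $q$ be an $(r,U)$-stream for $f$ that obeys $\mu$ with tolerance $1/k$.
\begin{enumerate}
\item[(i)] If $\dist(f(t),E)\ge\sigma$ for all $t$, then the bits on $\Omega(N,r,k)$ determine every value $(S_N^rq)_{iN}$ exactly, and they determine $f$ to within $N^{-r}$.
\item[(ii)] Suppose that $N\le c\lambda$ and that $f$ has oscillation at least $\sigma$ on every interval of length $1/4$. If $\tilde f$ has a stream of the same kind that agrees with $q$ on $\Omega(N,r,k)$, then $\|f-\tilde f\|\le N^{-r}$.
\end{enumerate}
\end{theorem}

In case (i), the whole output of the decimator of \cite{DS} is a function of a vanishing fraction of its input. The pattern was chosen with care, however, and the constant in \eqref{eq:rate} is large. Our last theorem removes both drawbacks for the first-order scheme.

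\begin{theorem}\label{thm:random}
Let $I=[a_0,a_1]$ with $0<a_0<a_1<1$, let $H:=h(\frac{1+a_1}2)$, and fix $\kappa>0$. Keep each bit of \eqref{eq:greedy} independently with probability $\Rt/\lambda$, where $\Rt=\kappa\log\lambda$. A decoder sees the kept bits and their positions, but not $u_0$.
\begin{enumerate}
\item[(i)] If $\kappa H>1$, there are constants $C,c>0$ and, for each large $\lambda$, a decoder such that
\[
\PP\big(|f(t)-\tilde f(t)|>C/\lambda\big)\le\lambda^{-c}
\]
for all $f\in\B(I)$, all $u_0\in[-1,1)$ and all $t\in\R$. The value $\tilde f(t)$ uses only bits within $O(\log^2\lambda)$ Nyquist intervals of $t$.
\item[(ii)] If $\kappa H<1$, then for every $\eps>0$ and every family of measurable decoders,
\[
\lim_{\lambda\to\infty}\ \inf_{f\in\B(I),\,u_0}\PP\big(|f(0)-\tilde f(0)|\le\lambda^{-\eps}\big)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The error in (i) is $C2^{-\Rt/\kappa}$, so every exponent below $H$ is attained. A fixed gain and offset map $\B([-1,1])$ into $\B(I)$, and $H\to1$ as $a_1\to0$. Random deletion therefore gives, at each time and with high probability, the same near-optimal exponent as the decimator of \cite{DS}. The number $H$ also occurs in the bound of Krahmer and Ward \cite{KW} for linear reconstruction from complete streams.
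\end{remark}

\begin{remark}
Part (i) is false if $0$ is interior to $I$. Let $f(t)=\sinc^2(t/2)/\log^2\lambda$, and choose $F_n\notin\Z$ with $\Delta F=f$. In the notation of Section~\ref{sec:random}, the sequences $(n+F_n)/2$ and $(n+1-F_n)/2$ are, up to integers, phases for $f$ and $-f$. Their integer parts differ by $\lfloor F_n\rfloor$. The two streams therefore differ in $O(\lambda/\log^2\lambda)$ places, and with probability tending to one none of these is kept. Regular down-sampling also fails: for $u_0=-1$, every constant input $2m/N-1$ with $0<m<N$ gives $q_{iN}=1$ for all $i$.
\end{remark}

\begin{remark}
As in \cite{DS}, the integrators are assumed to be exact. The decoder of Theorem~\ref{thm:random} searches for a consistent signal, and we do not claim that it is efficient. We do not determine the random threshold for orders $r\ge2$.
\end{remark}

\section{Proof of Theorem \ref{thm:all}}

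For $1\le s\le r$, equation \eqref{eq:state} gives the identity on which \cite{DS} rests:
\begin{equation}\label{eq:key}
p^sS_p^sf-p^sS_p^sq=\Delta_p^s\,\Delta^{r-s}u .
\end{equation}
There it is used to estimate $f$ from the sums $p^sS_p^sq$. We also use it in the other direction. The sums are integers of known parity, so a rough estimate of the other two terms gives them exactly.

\begin{lemma}\label{lem:round}
Let $\Lambda=\Lambda(s,\lambda_0)\ge1$ be the constant of Lemma~\ref{lem:kernel}, let $\delta:=2^{-2s-1}/\Lambda$, and let $N\le\lambda/\lambda_0$. Suppose that we know the bits $q_{iN}$ and, at every mark $n$, a number $w_n$ with $|w_n-(\Delta^{r-s}u)_n|\le\delta$. Then we can compute all $(S_N^sq)_{iN}$, and a function within $N^{-s}$ of $f$.
\end{lemma}

\begin{proof}
For $p=p_j$ put $Q_i:=p^s(S_p^sq)_{iN}$ and $e_i:=(\Delta_p^sw)_{iN}$. The numbers $e_i$ involve only marks, so they are known. By \eqref{eq:key},
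\begin{equation}\label{eq:near}
|Q_i+e_i-p^s(S_p^sf)_{iN}|\le2^s\delta\le\tfrac14 .
\end{equation}
Once the $Q_i$ are known, Lemma~\ref{lem:kernel} shows that
\[
F_j(t):=\frac1{\lambda'}\sum_{i\in\Z}\frac{Q_i+e_i}{p^s}\,g_p(t-i/\lambda')
\quad\text{satisfies}\quad
\|f-F_j\|\le\Lambda2^s\delta p^{-s}=\tfrac12(2p_j)^{-s}.
\]
We find the $Q_i$ by induction on $j$. For $j=0$ we have $Q_i=q_{iN}$. For $j\ge1$ we have $p\le2p_{j-1}$, so $\|f-F_{j-1}\|\le\frac12p^{-s}$. Then \eqref{eq:near} places $Q_i$ within $3/4$ of the known number $p^s(S_p^sF_{j-1})_{iN}-e_i$. As a sum of $p^s$ signs, $Q_i$ is an integer with the parity of $p$. It is therefore the nearest such integer. The last round has $p=N$.
\end{proof}

To prove (i), we estimate $\Delta u$ from a burst. For an integer $M\ge2$, write $1-S_M=\Delta V$, where $V=\frac1M\sum_{m=1}^{M-1}mS_m$. This filter has length and $\ell^1$ norm less than $M$. By \eqref{eq:state},
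\[
\Delta u=\big[1-(1-S_M)^r\big]\Delta u+V^r\Delta f-V^r\Delta q .
\]
The bracket is a combination of positive powers of $S_M$, with coefficients of total absolute value less than $2^r$. Also $\|S_M\Delta u\|\le2U/M$ and $\|\Delta f\|\le\pi/\lambda$. Hence $w:=-V^r\Delta q$ satisfies
\[
\|w-\Delta u\|\le2^{r+1}U/M+\pi M^r/\lambda .
\]
Take $s=r-1$ in Lemma~\ref{lem:round}. Choose $M\ge2^{r+2}U/\delta$ and then $k\ge\max(rM,2\pi M^r/\delta)$. Now $w_n$ depends only on $q_{n-k},\dots,q_n$, and the lemma applies. The exponential bound follows from \eqref{eq:rate}.

For Remark~\ref{rem:cost}, note that the rounding tolerates an extra error of $1/8$. By the decay of $g_p$, the sums defining $F_j$ may therefore be cut off at $|t-i/\lambda'|\le C\log^2N$. For bounded $\lambda'$, each round is then a convolution with $O(\log^2\lambda)$ taps at the decimated rate.

To prove (ii), let $P:=2^r$ and $G(z):=\prod_{i=0}^{r-2}(1-z^{2^i})$, where $z$ is the unit delay. This polynomial has $P/2$ coefficients, all equal to $\pm1$, and it is divisible by $(1-z)^{r-1}$. The periodic sign sequence $q^0:=(z^{P/2}-1)G\,\one_{P\Z}$ is thus $\Delta^r$ of a bounded sequence, so it is a stream for $0$. For any $A\subset P\Z$, the sequence $q:=q^0+2G\one_A$ is obtained from $q^0$ by negating the first half of each period that starts in $A$.

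Let $d(t):=(1+\cos\pi t)/(2P(R+2))$, and let $D$ be a sequence with $\Delta D=d$. For each integer $m$, the set $\{n:\lfloor D_n\rfloor=m\}$ is a finite interval of at least $P(R+2)$ integers. It contains $R+1$ consecutive full periods, and one of them misses $\Omega$. Put the start of one such period into $A$, for each $m$. Then $q=q^0$ on $\Omega$, and $d-\one_A=\Delta v$ with $\|v\|\le1$. For $f:=2Gd\in\B$ we get
\[
f-q=2G\Delta v-q^0,
\]
which is $\Delta^r$ of a sequence bounded in terms of $r$ alone. Finally, $\|f\|=|G(e^{i\pi/\lambda})|/(P(R+2))$, and each of the $r-1$ factors of $G(e^{i\pi/\lambda})$ has modulus between $1/\lambda$ and $2$. \qed

\section{Proof of Theorem \ref{thm:full}}

We now have to estimate $u$ itself from a burst. The obstacle is that $u$ and $u+c$ might produce the same bits. Let $\delta$ be as in Lemma~\ref{lem:round} with $s=r$. Define $E$ as the set of $x\in[-1,1]$ for which the constant input $x$ has a stream with two states $u$ and $u+c$, where $c\ge\delta$, both bounded by $U$ and both obeying $\mu$ with tolerance $0$. Passing to pointwise convergent subsequences shows that $E$ is closed.

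\begin{lemma}\label{lem:read}
Every element of $E$ is rational. Moreover, for each $\sigma>0$ the following holds for all large $k$. Let $\lambda\ge k$, and let $q,\tilde q$ be $(r,U)$-streams for $f,\tilde f$, with states $u,\tilde u$, that obey $\mu$ with tolerance $1/k$. If $q=\tilde q$ on $[n-k,n+k]$ and $\dist(f_n,E)\ge\sigma$, then $|u_n-\tilde u_n|<\delta$.
\end{lemma}

\begin{proof}
Let $x\in E$, with $q,u,c$ as in the definition. Put $v_n:=(u_{n-1},\dots,u_{n-r})$, and let $K_\pm$ be the closure of $\{v_n:q_n=\pm1\}$. On $K_+$ we have $\mu(x,v)\ge0$, while on $K_-$ we have $\mu(x,v)<\mu(x,v+c\one)\le0$. These two compact sets are therefore disjoint. By \eqref{eq:state}, $v_{n+1}=T_{q_n}v_n$ for two invertible affine maps $T_\pm$ of $\R^r$. Setting $T=T_\pm$ on $K_\pm$ defines a continuous self-map of $K_+\cup K_-$. Let $K$ be a minimal nonempty compact invariant subset. Then $TK=K$, and every forward orbit in $K$ is dense in $K$.

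Suppose that $x$ is irrational. Since $x-q_n\equiv x+1$ modulo $2$, an orbit in $K$ is congruent modulo $2\Z^r$ to $(P(n-1),\dots,P(n-r))$, where $P$ is a polynomial with $\Delta^rP=x+1$. A nonzero integer polynomial $\sum_{j=1}^rm_jz^j$ vanishes at $1$ to order less than $r$. Hence $\sum_jm_jP(n-j)$ is a nonconstant polynomial with irrational leading coefficient. By Weyl's equidistribution theorem, the orbit is dense modulo $2\Z^r$. Thus $K+2\Z^r=\R^r$, and by Baire's theorem the interior $O$ of $K$ in $\R^r$ is nonempty.

An open ball in $K$ lies in just one of $K_\pm$, so its image is open. Hence $TO\subset O$. Every orbit in $K$ enters $O$, so by compactness $T^mK\subset O$ for some $m$. But $T^mK=K$. Then $K$ is a nonempty open and compact subset of $\R^r$, which is impossible. So $x$ is rational.

If the second assertion fails, take counterexamples with $n=0$ and $k\to\infty$, and pass to a pointwise limit. The inputs become constants $x,\tilde x$ with $x\notin E$. The two streams become equal, the tolerance becomes $0$, and $|u_0-\tilde u_0|\ge\delta$. Since $\Delta^r(u-\tilde u)=x-\tilde x$, the bounded sequence $u-\tilde u$ is a polynomial, hence a constant. So $x=\tilde x$ and $x\in E$, a contradiction.
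\end{proof}

To prove (i), at each mark $n$ let $w_n$ be the state at time $n$ of any $(r,U)$-stream that obeys $\mu$ with tolerance $1/k$ and shows the observed burst. Lemma~\ref{lem:read} gives $|w_n-u_n|<\delta$, and Lemma~\ref{lem:round} applies with $s=r$.

For (ii), note that $E$ is closed and has no interior. By compactness there is $\sigma'>0$ such that every subinterval of $[-1,1]$ of length $\sigma$ contains a point at distance at least $2\sigma'$ from $E$. So $f$ takes such a value on every interval of length $1/4$. Call $i$ \emph{good} if $\dist(f_{iN-m},E)\ge\sigma'$ for $0\le m\le rN$. If $c$ is small, every real number lies within $1/8+c\le1/(2\pi)$ of a point $iN/\lambda$ with $i$ good. By Bernstein's inequality,
\begin{equation}\label{eq:good}
\|\varphi\|\le2\sup_{i\text{ good}}|\varphi_{iN}|\qquad\text{for all }\varphi\in\B .
\end{equation}
Take $k$ large enough for Lemma~\ref{lem:read} with $\sigma'$, and put $d:=f-\tilde f$. For $p=p_j$ and good $i$, \eqref{eq:key} shows that the even integer $p^r(S_p^r(q-\tilde q))_{iN}$ is within $2^r\delta\le1/4$ of $p^r(S_p^rd)_{iN}$. This integer is zero if $p=1$, and also if $\|d\|\le p^{-r}$. In either case, Lemma~\ref{lem:kernel} and \eqref{eq:good} give
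\[
\|d\|\le\Lambda\|S_p^rd\|\le\Lambda2^{r+1}\delta p^{-r}=(2p)^{-r}.
\]
Induction on $j$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:random}}\label{sec:random}

The kept bits are now isolated, so there are no bursts to read. We rule out wrong signals by a union bound instead. The difficulty is that their streams can be correlated with the true one. We show that, on each short interval, only $\lambda^{o(1)}$ signal values can cause such a correlation. This gives accuracy $\lambda^{-1+o(1)}$ at the sharp rate, and a second union bound removes the $o(1)$.

Throughout, $\lambda$ is large and all estimates are uniform in $f$ and $u_0$. Put
\[
L:=\log\lambda,\quad \rho:=\frac{\kappa L}\lambda,\quad \alpha:=\frac{1+a_0}2>\frac12,\quad\beta:=\frac{1+a_1}2<1,\quad e(\theta):=e^{2\pi i\theta}.
\]
The inequalities of Erd\H{o}s--Tur\'an and Remez are stated in the Appendix.

\subsection{Phases}
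A \emph{candidate} is a pair $(y,Y)$, where $y\in\B([\alpha,\beta])$ and the \emph{phase} $Y$ is a sequence with $Y_0\in[0,1)$ and $(\Delta Y)_n=y_n$. Its bits are $b_n(Y):=\lfloor Y_n\rfloor-\lfloor Y_{n-1}\rfloor$. Thus $b_n(Y)=1$ if the fractional part $\{Y_n\}$ is less than $y_n$, and $b_n(Y)=0$ otherwise. The true candidate $(x,X)$ has $x=(1+f)/2$ and $X_0=(1+u_0)/2$. By \eqref{eq:greedy}, $\{X_n\}=(1+u_n)/2$ and $b_n:=b_n(X)=(1+q_n)/2$. Sums of $b_n-x_n$ over intervals have absolute value less than $1$.

An index $n$ is a \emph{witness} against a set of candidates if $b_n(Y)\ne b_n$ for all of them.

\begin{lemma}\label{lem:witness}
There is $\delta_0\in(0,1/4)$, depending only on $I$, with the following property. Let $J$ be an interval with $|J|\ge1/2$. Suppose that $\|x-y\|_J\le\delta_0$ and
\begin{equation}\label{eq:small}
\Big|\sum_{n\in\lambda J}e\big(l(X_n-Y_n)\big)\Big|\le\delta_0\lambda|J|\qquad\text{for }1\le l\le1/(2\delta_0).
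\end{equation}
Then $\lambda J$ contains at least $\delta_0\lambda|J|$ witnesses against the set of all candidates whose phase is within $\delta_0$ of $Y$, modulo $1$, on $\lambda J$.
\end{lemma}

\begin{proof}
Let $\gamma_0:=(\alpha-\frac12)/4$ and $k_0:=\lceil1/(1-\beta)\rceil$. If $b_n=b_n(Y')=0$, then $\{X_n\}$ and $\{Y'_n\}$ both lie in $[\alpha,1)$. In that case $X_n-Y'_n$ is at distance at least $4\gamma_0$ from $\frac12+\Z$. So for $\delta_0\le\gamma_0$, every $n\in\lambda J$ with $b_n=0$ and $\dist(X_n-Y_n,\frac12+\Z)\le2\gamma_0$ is a witness.

For small $\delta_0$, the Erd\H{o}s--Tur\'an inequality gives at least $\gamma_0\lambda|J|$ indices at which this distance is at most $\gamma_0$. Any $k_0$ consecutive bits $b_n$ include a zero, because their sum is less than $k_0\beta+1\le k_0$. During $k_0$ steps, $X-Y$ moves by at most $k_0\delta_0\le\gamma_0$. Moving each index to the next zero yields at least $\gamma_0\lambda|J|/k_0-1\ge\delta_0\lambda|J|$ witnesses.
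\end{proof}

\subsection{Uniqueness at the sharp rate}
The parameter $\nu$ in the next statement represents prior knowledge of $x$. We use $\nu=0$ for (i) and $\nu>0$ for (ii).

\begin{proposition}\label{prop:main}
Let $0\le\nu<1$, $\kappa H>1-\nu$ and $\eps_1>0$. There are $A,c>0$ such that the following holds with probability at least $1-\lambda^{-c}$. Every candidate that satisfies $|x-y|\le\delta_0\lambda^{-\nu}$ on $[-AL,AL]$, and reproduces the kept bits in that time window, satisfies $|x-y|\le\lambda^{\eps_1-1}$ on $[-1,1]$.
\end{proposition}

By translation, the same is true around any point of $\Z/\lambda$.

\begin{proof}
Choose $\tau\in(1/2,1)$ and $0<\gamma\le\kappa\delta_0/2$ with
\begin{equation}\label{eq:margin}
\kappa\tau H\ge1-\nu+3\gamma .
\end{equation}
Large integers $K,j_0$ and a small $\eps>0$ will be fixed below, in this order and independently of $\lambda$. Put $\eta:=1/\tau-1$, $m:=\lceil2L\rceil$ and $M:=\lceil m/(\eta\tau)\rceil$. We work with the \emph{cells} $J_i:=[i\tau,(i+1)\tau)$ and the windows $W_j:=[-jM\tau,jM\tau)$, $1\le j\le j_0$. Take $A$ such that $W_{j_0}\subset[-AL,AL]$. Only candidates with $|x-y|\le\delta_0\lambda^{-\nu}$ on $[-AL,AL]$ are considered.

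\emph{Step 1: three types of cell.} Divide each cell into $K$ equal subintervals $J'$. For a given candidate, call a cell \emph{close} if $|x-y|<\lambda^{\eps-1}$ throughout it. A cell that is not close is \emph{generic} if
\begin{equation}\label{eq:generic}
\Big|\sum_{n\in\lambda J',\ b_n=b}e(lY_n)\Big|\le\frac\lambda{K^2}
\end{equation}
for each of its subintervals $J'$, each $b\in\{0,1\}$ and each $1\le l\le K$. Otherwise it is \emph{resonant}.

We claim that the values $y(i\tau)$ of all candidates for which $J_i$ is resonant lie in $O_K(1)$ intervals of length $2\lambda^{\eps-1}$. Fix $J',b,l$. Suppose that $Q:=2K^4$ candidates $(y^a,Y^a)$ violate \eqref{eq:generic}, and that the numbers $ly^a(i\tau)$ are pairwise at least $\lambda^{\eps-1}$ apart modulo $1$. By Lemma~\ref{lem:sums}(b), the sequences $e(lY^a_n)$ have pairwise inner products $o(\lambda)$ on $\lambda J'$. For suitable unimodular $c_a$, the Cauchy--Schwarz inequality gives
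\[
2K^2\lambda=\frac{Q\lambda}{K^2}\le\sum_{n\in\lambda J'}\Big|\sum_ac_ae(lY^a_n)\Big|\le\lambda^{1/2}\big(Q\lambda+o(\lambda)\big)^{1/2}=(\sqrt2K^2+o(1))\lambda,
\]
which is false. A maximal separated family of violators thus has fewer than $Q$ members, and the claim follows.

Consequently $\lfloor\lambda^{1+\eps}y(i\tau)\rfloor$ has at most $\lambda^{3\eps}$ possible values when $J_i$ is close or resonant. It has at most $\lambda^{1-\nu+3\eps}$ possible values when $J_i$ is generic.

\emph{Step 2: labels.} Fix $j<j_0$. The \emph{label} of a candidate consists of $\lfloor LY_0\rfloor$ and, for each cell $J_i\subset W_{j+1}$, the type of the cell and the integer $\lfloor\lambda^{1+\eps}y(i\tau)\rfloor$. Every $d\in\B$ satisfies
\[
d(t)=\sum_id(i\tau)\sinc\Big(\frac{t-i\tau}\tau\Big)\sinc^m\Big(\frac{\eta(t-i\tau)}m\Big),
\]
by the sampling theorem applied to $s\mapsto d(s)\sinc^m(\eta(t-s)/m)$, as in \cite{HT}. For $t\in W_j$, the points $i\tau\notin W_{j+1}$ are at distance at least $m/\eta$ from $t$, and together they contribute $O(\pi^{-m}\|d\|)$. So the functions of two candidates with the same label differ by $O(L\lambda^{-1-\eps})$ on $W_j$. Their phases differ by at most $1/L+O(L^2\lambda^{-\eps})=o(1)$ on $\lambda W_j$.

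\emph{Step 3: the cost of a cell.} Let $\omega_n:=x_n$ if $b_n=1$, and $\omega_n:=1-x_n$ if $b_n=0$. Then
\[
\log(1/\omega_n)=h(x_n)+(b_n-x_n)\log\frac{1-x_n}{x_n}.
\]
Summation by parts gives $\sum_{n\in\lambda J_i}\log(1/\omega_n)\ge\lambda\tau H-O(1)$. Let $\Pi_i$ be the product of $1/\omega_n$ over the kept $n\in\lambda J_i$. Its logarithm is a sum of independent bounded terms, with mean at least $\kappa\tau HL-o(1)$ and variance $O(L)$. By the Chernoff bound, the event
\[
\mathcal T_i:=\{\Pi_i\ge\lambda^{\kappa\tau H-\gamma}\}
\]
fails with probability at most $\lambda^{-c'}$ for some $c'>0$. Let $\mathcal T$ be the intersection of the $O(L)$ events $\mathcal T_i$ with $J_i\subset W_{j_0}$.

Fix a label and a candidate $(y,Y)$ that carries it. A witness will mean a witness against all candidates with this label. For $J_i\subset W_j$, let $\mathcal N_i$ be the event that no witness in $\lambda J_i$ is kept.

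If $J_i$ is resonant, it is not close, so Lemma~\ref{lem:sums}(b) applied to $l(x-y)$ gives \eqref{eq:small}. By Lemma~\ref{lem:witness} and Step 2,
\begin{equation}\label{eq:res}
\PP(\mathcal N_i)\le e^{-\rho\delta_0\lambda\tau}\le\lambda^{-\gamma}.
\end{equation}

Now let $J_i$ be generic, and let $\bar x,\bar y$ be the values of $x,y$ at a point of a subinterval $J'$. There are $\bar x\lambda\tau/K+O(\lambda/K^2)$ indices $n\in\lambda J'$ with $b_n=1$, and they have $\omega_n=\bar x+O(1/K)$. By Step 2, such an index is a witness unless $Y_n$ lies, modulo $1$, in a fixed arc of length $\bar y+O(1/K)$. By \eqref{eq:generic} and Erd\H{o}s--Tur\'an, the sum of $1/\omega_n$ over the non-witnesses among them is at most $\bar y\lambda\tau/K+O(\lambda K^{-2}\log K)$. The same holds for $b_n=0$, with $1-\bar y$ in place of $\bar y$. Adding over $b$ and $J'$,
\[
\sum_{n\in\lambda J_i\text{ not a witness}}\frac1{\omega_n}\le\lambda\tau+O\Big(\frac{\lambda\log K}K\Big),
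\]
where the implied constant depends only on $I$. By independence, and with $K$ now fixed large enough,
\[
\mathbb E\big[\Pi_i\one_{\mathcal N_i}\big]=\prod_{\text{witnesses}}(1-\rho)\prod_{\text{others}}\Big(1-\rho+\frac\rho{\omega_n}\Big)\le\exp\Big(O\Big(\frac{\kappa L\log K}K\Big)\Big)\le\lambda^\gamma .
\]
Markov's inequality and \eqref{eq:margin} give
\begin{equation}\label{eq:gen}
\PP(\mathcal N_i\cap\mathcal T_i)\le\lambda^{2\gamma-\kappa\tau H}\le\lambda^{-(1-\nu)-\gamma}.
\end{equation}

\emph{Step 4: the union bound.} Let $B_j$ be the number of cells in $W_j$ that are not close. Fix the types of the at most $2j_0M$ cells in $W_{j+1}$. Events in distinct cells are independent, so we may multiply \eqref{eq:res} and \eqref{eq:gen} over the cells in $W_j$ and use the counts from Step 1. The probability that $\mathcal T$ holds, and that some candidate with these types reproduces the kept bits, is then at most
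\[
(L+1)\,\lambda^{6\eps j_0M}\,\lambda^{B_{j+1}-B_j}\,\lambda^{-\gamma B_j}.
\]
The third factor accounts for the cells in $W_{j+1}\setminus W_j$. There are at most $3^{2j_0M}$ choices of types. Hence, on $\mathcal T$ and outside an event of probability $j_0(L+1)(3\lambda^{-\eps})^{2j_0M}\le1/\lambda$, every candidate that reproduces the kept bits satisfies
\[
(1+\gamma)B_j\le B_{j+1}+8\eps j_0M\qquad(1\le j<j_0).
\]
Iterating from $B_{j_0}\le2j_0M$ gives
\[
\frac{B_1}{2M}\le j_0(1+\gamma)^{1-j_0}+\frac{4\eps j_0}\gamma=:\zeta .
\]

\emph{Step 5: from most cells to all cells.} On $W_1$, the function $x-y$ is within $1/\lambda$ of its Taylor polynomial of some degree $D\le C_\tau L$, where $C_\tau$ depends only on $\tau$. This polynomial is bounded by $2\lambda^{\eps-1}$ on a proportion at least $1-\zeta$ of $W_1$. For $\zeta\le1/2$, Remez's inequality gives
\[
\|x-y\|_{W_1}\le2\lambda^{\eps-1}e^{4C_\tau L\sqrt\zeta}+1/\lambda .
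\]
Taking $j_0$ large and then $\eps$ small makes $\zeta$ as small as we wish, and the right side at most $\lambda^{\eps_1-1}$.
\end{proof}

\subsection{Proof of (i)}
Since $f$ changes by at most $\pi/\lambda$ between samples, we may take $t=0$. Divide $W:=[-2L^2,2L^2]$ into equal intervals $J$ with $\delta_0/(8\pi)\le|J|\le\delta_0/(4\pi)$. On each $J$, let $\hat x$ be the number of kept ones in $\lambda J$ divided by $\Rt|J|$. By the Chernoff bound, $\|x-\hat x\|_W\le\delta_0/2$ with probability at least $1-\lambda^{-c}$.

The decoder picks any candidate that reproduces the kept bits in $W$ and has $\|y-\hat x\|_W\le\delta_0/2$, and it outputs $2y(0)-1$. If there is none, it outputs $0$. On the event above the true candidate qualifies, and the chosen one has $\|x-y\|_W\le\delta_0$. Put $g:=\lambda(x-y)$, so that $\|g\|\le\lambda$. Apply Proposition~\ref{prop:main} with $\nu=0$ around $O(L^2)$ points, with $\eps_1\le1/4$ to be chosen last. After decreasing $c$, with probability at least $1-\lambda^{-c}$,
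\begin{equation}\label{eq:rough}
|g|\le\lambda^{\eps_1}\quad\text{on }[-L^2,L^2].
\end{equation}
It remains to exclude candidates that satisfy \eqref{eq:rough} and have $|g(0)|\ge2^{\ell_0}$, where $\ell_0$ is a large fixed integer.

For such a candidate, let $t_0$ maximize $|g(t)|2^{-\sqrt{|t|}}$, and put $\ell:=\lfloor\log|g(t_0)|\rfloor$. Comparison with $t=0$ gives $\ell\ge\ell_0$ and $|t_0|\le\ell^2\le L^2$. So $\ell\le\eps_1L$ by \eqref{eq:rough}. Moreover $|g(t)|\le2^{\ell+1+\sqrt{|t-t_0|}}$ on $\R$, and Lemma~\ref{lem:weighted} gives
\begin{equation}\label{eq:der}
|g^{(j)}(t)|\le C_1^j\,2^{\ell+1+\sqrt{|t-t_0|}}\qquad(j\ge0).
\end{equation}
Fix $\theta\in(0,1)$ with $4\cdot2^{-1/(3\theta)}\le\delta_0/2$, and then $\zeta\in(0,1)$ with $eC_1\zeta/\theta\le2^{-3/\theta}$. Let $t_1$ be an integer nearest to $t_0$, and let $J:=[t_1-\zeta\ell,t_1+\zeta\ell]$. For large $\ell_0$ we have $t_0\in J\subset W$, $|J|\ge1$ and $\|g\|_J\le2^{2\ell}\le\sqrt\lambda$. By \eqref{eq:der}, the Taylor polynomial $P$ of $g$ at $t_1$ of degree $D:=\lceil\theta\ell\rceil$ satisfies
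\[
\|g-P\|_J\le2^{2\ell}(eC_1\zeta/\theta)^{D+1}\le2^{-\ell}.
\]
Since $\|P\|_J\ge2^{\ell-1}$, Remez's inequality shows that $|P|<2^{\ell/2}$ on a proportion at most $4\cdot2^{(1-\ell/2)/D}\le\delta_0/2$ of $J$. For $1\le l\le1/(2\delta_0)$, apply Lemma~\ref{lem:sums}(a) to the function $lg/\lambda$, the polynomial $lP/\lambda$ and $\vartheta=2^{\ell/2}/\lambda$. This polynomial is bounded by $1/2$ on $J$. The sum in \eqref{eq:small} is therefore at most
\[
\lambda\big(\delta_0|J|/2+O(\ell2^{-\ell/2})+O(\ell^22^{-\ell})\big)\le\delta_0\lambda|J|
\]
for large $\ell_0$. So Lemma~\ref{lem:witness} applies on $J$.

For each $\ell$, group these candidates according to $t_1$, the integers $\lfloor2^{3\ell}g^{(j)}(t_1)\rfloor$ for $j\le D$, and the integer $\lfloor2\{Y_n\}/\delta_0\rfloor$ at the first $n\in\lambda J$. By \eqref{eq:der}, there are at most $2^{C_2\ell^2}$ groups. Within a group, the functions $g$ differ by at most $3\cdot2^{-\ell}$ on $J$, so the phases differ by at most $\delta_0$ modulo $1$ on $\lambda J$. Each group thus has at least $2\delta_0\zeta\ell\lambda$ witnesses against it. The probability that none is kept is at most $2^{-c_2\ell L}$, where $c_2:=2\kappa\delta_0\zeta$.

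The constants $C_2,c_2$ do not depend on $\eps_1$, so we may take $\eps_1\le c_2/(2C_2)$. The probability that some group has no kept witness is then at most
\[
\sum_{\ell_0\le\ell\le\eps_1L}2^{C_2\ell^2-c_2\ell L}\le\sum_{\ell\ge\ell_0}\lambda^{-c_2\ell/2}\le\lambda^{-c_2/2}.
\]
Outside the exceptional events, $|f(0)-\tilde f(0)|\le2^{\ell_0+1}/\lambda$. \qed

\subsection{Proof of (ii)}
A count of bits would only show that the error is at least about $\lambda^{-\kappa H}$. We show that the fine details of the signal use up nearly all the entropy of the kept bits, so that almost no information about its coarse shape remains. The argument is of the kind used for erasure decoding thresholds \cite{MMU}; see also \cite{RXZ} for all-or-nothing behavior. We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information. Fano's inequality is used in the following form: if a variable uniform on $m$ values can be guessed from an observation with probability $\sigma$, then their mutual information is at least $\sigma\log m-1$.

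Suppose that for some $\eps,\sigma>0$ and arbitrarily large $\lambda$, a decoder estimates $x(0)$ to within $\lambda^{-\eps}$ with probability at least $\sigma$, for every $(x,X)$. Decreasing $\eps$, we may assume that $\kappa H<1-\eps$. Let $\eta>0$ be small, and put $N:=\lceil(1+\eta)\lambda\rceil$ and $\tau:=N/\lambda$. The function $\phi(t):=\sinc(t/\tau)\sinc^2(\eta t/4)$ lies in $\B$, equals $1$ at $0$, and vanishes at the other multiples of $\tau$. Also $\sum_i|\phi(t-i\tau)|\le C_\eta$. Consider the random input
\[
x(t):=\beta-\frac1L+\sum_{i\in\Z}\big(4\lambda^{-\eps}\xi_i+\lambda^{\eta-1}\xi'_i\big)\phi(t-i\tau).
\]
Here $\xi_i$ is uniform on $\{0,\dots,\lfloor\lambda^{\eps-\eta}\rfloor\}$, $\xi'_i$ is uniform on $\{0,\dots,\lfloor\lambda^{1-\eps-\eta}\rfloor\}$, $X_0$ is uniform on $[0,1)$, and all are independent. Then $x\in\B([\alpha,\beta])$, and $\PP(b_n=1)=\beta-o(1)$. The joint law of the coefficients and the bits is invariant under a shift by $N$ samples.

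Let $\Omega$ be the set of kept indices in $[0,TN)$, where $T$ is large compared with all quantities that depend on $\lambda$. Let $b_\Omega$ be the bits at these indices, and put
\[
\Phi(\kappa):=\frac{\mathsf H(b_\Omega\mid\Omega,\xi)}{TL}
=\frac\kappa{T\lambda}\sum_{n=0}^{TN-1}\mathsf H\big(b_n\mid b_{\Omega\cap[0,n)},\,\Omega\cap[0,n),\,\xi\big).
\]
The second expression follows from the chain rule. The sets $\Omega$ for different $\kappa$ can be coupled monotonically, and conditioning reduces entropy. Hence $\Phi(\kappa)/\kappa$ is nonincreasing in $\kappa$.

Let $\kappa_0:=(1-\eps+2\eta)/H>\kappa$ and $\nu:=\eps-\eta$, so that $\kappa_0H>1-\nu$. Two inputs with the same $\xi$ differ by at most $C_\eta\lambda^{-\eps}\le\delta_0\lambda^{-\nu}$. Apply Proposition~\ref{prop:main} at rate $\kappa_0$, with $\eps_1=\eta/2$, around $i\tau$. It shows that $(b_\Omega,\Omega,\xi)$ identifies $\xi'_i$ with probability $1-o(1)$, for all but $O(L)$ indices $0\le i<T$. Since the $\xi'_i$ are independent, Fano's inequality gives $\Phi(\kappa_0)\ge1-\eps-2\eta$.

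At rate $\kappa$ we also have $\mathsf H(b_\Omega\mid\Omega)\le\rho TN(H+o(1))\le TL\kappa H(1+2\eta)$. Therefore
\begin{equation}\label{eq:info}
\frac{\mathsf I(\xi;b_\Omega,\Omega)}{TL}\le\kappa H\Big(1+2\eta-\frac{1-\eps-2\eta}{1-\eps+2\eta}\Big)\le6\eta .
\end{equation}

On the other hand, an estimate of $x(0)$ to within $\lambda^{-\eps}$ identifies $\xi_0$. The assumed decoder thus guesses $\xi_0$ with probability at least $\sigma$. Being measurable, this guess agrees with a function of some finite window outside an event of probability $\sigma/2$. By stationarity, all but $O_\lambda(1)$ of $\xi_0,\dots,\xi_{T-1}$ can each be guessed from $(b_\Omega,\Omega)$ with probability at least $\sigma/2$. By independence and Fano's inequality, the left side of \eqref{eq:info} is at least $\sigma(\eps-\eta)/2-o(1)$. For small $\eta$ this is a contradiction. \qed

\appendix

We use three classical inequalities.

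\emph{Erd\H{o}s--Tur\'an} \cite{Mont}. For real numbers $\theta_1,\dots,\theta_m$ and an integer $K\ge1$, the number of $\theta_n$ in an arc of length $a$ modulo $1$ differs from $ma$ by at most $\frac m{K+1}+3\sum_{l=1}^K\frac1l|\sum_ne(l\theta_n)|$.

\emph{Kusmin--Landau} \cite{Mor}. If the increments $\theta_n-\theta_{n-1}$ are monotone and lie in $[j+\vartheta,j+1-\vartheta]$ for an integer $j$ and some $\vartheta>0$, then $|\sum_ne(\theta_n)|\le1/\vartheta$.

\emph{Remez} \cite{BE}. Let $P$ be a polynomial of degree at most $D$, and let $G$ be a subset of positive measure of an interval $J$. Then $\|P\|_J\le T_D(2|J|/|G|-1)\|P\|_G$, where $T_D$ is the Chebyshev polynomial. The factor is at most $(4|J|/|G|)^D$. It is at most $e^{4D\sqrt\zeta}$ when $|G|\ge(1-\zeta)|J|$ and $\zeta\le1/2$.

The first lemma is a version of the kernel construction in \cite{DS} that is uniform in the block length.

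\begin{lemma}\label{lem:kernel}
Let $s\ge1$, $\lambda'=\lambda/N\ge\lambda_0>1$ and $1\le p\le N$. There is a function $g_p$ such that every $f\in\B$ satisfies
\[
f(t)=\frac1{\lambda'}\sum_i(S_p^sf)_{iN}\,g_p(t-i/\lambda').
\]
Moreover $|g_p(t)|\le Ce^{-c\sqrt{|t|}}$ and $\frac1{\lambda'}\sum_i|g_p(t-i/\lambda')|\le\Lambda$, where $C,c,\Lambda$ depend only on $s$ and $\lambda_0$.
\end{lemma}

\begin{proof}
The multiplier of $S_p$ is $m_p(\omega)=\frac1p\sum_{j=0}^{p-1}e^{-ij\omega/\lambda}$. For $|\omega|\le\pi\lambda_0$ we have $p|\omega|/\lambda\le\pi$, and so
\[
|m_p(\omega)|=\frac{|\sin(p\omega/2\lambda)|}{p|\sin(\omega/2\lambda)|}\ge\frac2\pi .
\]
Since $j/\lambda\le1$, the derivative of $m_p$ is uniformly bounded on the strip $|\operatorname{Im}\omega|\le1$. Hence $1/m_p$ is holomorphic and uniformly bounded on a fixed neighborhood of $[-\pi\lambda_0,\pi\lambda_0]$. Fix a real even cutoff $\chi$ of Gevrey class $2$, supported in this interval and equal to $1$ near $[-\pi,\pi]$. Set
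\[
g_p(t):=\frac1{2\pi}\int\chi(\omega)m_p(\omega)^{-s}e^{i\omega t}\,d\omega .
\]
The $j$th derivative of $\chi m_p^{-s}$ is bounded by $C^{j+1}(j!)^2$, uniformly in $p$ and $\lambda$. Integration by parts gives the decay of $g_p$, and with it the bound $\Lambda$.

The translates of $[-\pi,\pi]$ by nonzero multiples of $2\pi\lambda'$ are at positive distance from the support of $\chi$. For small $\eps$, Poisson summation therefore proves the formula for the finite-energy function $f(t)\sinc(\eps t)$. Let $\eps\to0$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $\lambda\ge2$, let $J'\subset J$ be intervals with $|J|\ge1/2$, and let $Z$ be a sequence with $(\Delta Z)_n=d(n/\lambda)$. Put $\Sigma:=\frac1\lambda|\sum_{n\in\lambda J'}e(Z_n)|$.
\begin{enumerate}
\item[(a)] If $P$ is a real polynomial of degree at most $D$, with $D\ge1$, and $0<\vartheta<1/2$, then
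\[
\Sigma\le\big|\{t\in J:\dist(P(t),\Z)<\vartheta\}\big|+\frac{CD(1+\|P\|_J)}{\lambda\vartheta}+C\lambda|J|^2\|d-P\|_J ,
\]
where $C$ is absolute.
\item[(b)] Fix $K$ and $\eps\in(0,1)$. Suppose that $d\in\B$, $\|d\|\le K$, $|J|\le1$, and $\dist(d(t),\Z)\ge\lambda^{\eps-1}$ for some $t\in J$. Then $\Sigma\to0$ as $\lambda\to\infty$, uniformly in $d,Z,J,J'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing the increments $d(n/\lambda)$ by $P(n/\lambda)$ on $\lambda J$ changes $\Sigma$ by at most the last term in (a). If $P$ is not constant, cut $J'$ at the critical points of $P$ and at the points where $P\in\Z\pm\vartheta$. This leaves $O(D(1+\|P\|_J))$ pieces. On the pieces where $\dist(P,\Z)<\vartheta$, count the terms. On the others, apply Kusmin--Landau. This proves (a).

For (b), let $L=\log\lambda$, and let $P$ be the Taylor polynomial of $d$ at a point of $J$, of degree $D=\lceil4L/\log L\rceil$. For large $\lambda$ we have $\|d-P\|_J\le K\pi^{D+1}/(D+1)!\le\lambda^{-3}$. Thus $\|P-j\|_J\ge\lambda^{\eps-1}/2$ for every integer $j$. Take $\vartheta=\lambda^{\eps/2-1}$. By Remez's inequality, the set where $|P-j|<\vartheta$ has measure at most $4(2\lambda^{-\eps/2})^{1/D}$, which tends to zero because $D=o(L)$. Only $O(K+1)$ integers $j$ occur. The other two terms in (a) also tend to zero.
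\end{proof}

\begin{lemma}\label{lem:weighted}
There is an absolute constant $C_1$ such that, if $g\in\B$ and $|g(t)|\le a2^{\sqrt{|t-t_0|}}$ on $\R$, then $|g^{(j)}(t)|\le C_1^ja2^{\sqrt{|t-t_0|}}$ on $\R$ for all $j\ge0$.
\end{lemma}

\begin{proof}
The even function $\psi(s):=\prod_{j\ge1}\sinc(s/(3j^{3/2}))$ belongs to $\B$ and has $\psi(0)=1$. Its factors with $j\le(|s|/2)^{2/3}$ have modulus at most $1/2$, so $|\psi(s)|\le C2^{-\sqrt{|s|}}$. For fixed $t$, the function $s\mapsto g(t+s)\psi(s)$ has spectrum in $[-2\pi,2\pi]$ and is bounded by $Ca2^{\sqrt{|t-t_0|}}$. Its derivative at $0$ is $g'(t)$. Bernstein's inequality proves the case $j=1$ with $C_1=2\pi C$. Since $g'\in\B$, the general case follows by induction.
\end{proof}

\end{document}
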